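# Mixing Times for Sampling Colorings Are Not Monotone in the Number of Colors

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether an additional color can slow down the standard Markov chains for sampling proper $k$-colorings of a given graph. For every $\Delta\ge4$ and every set $K\subseteq\{3,\dots,\Delta-1\}$, we construct bipartite graphs of maximum degree at most $\Delta$ on which the Wang-Swendsen-Kotecký algorithm needs $e^{\Omega(n)}$ steps when $k\in K$, and $O(n^2\log n)$ steps for every other fixed $k\ge3$. With larger constant degrees, we prove analogous results for the Glauber dynamics when $k\ge4$, and for phase transitions on planar lattices.

## 1 Introduction

Let $G$ be a graph with $n$ vertices and maximum degree at most $\Delta$. A *$k$-coloring* gives each vertex one of $k$ colors so that the ends of every edge differ. The uniform distribution on $k$-colorings is the zero temperature antiferromagnetic Potts model. It is usually sampled by running a Markov chain. The *mixing time* is the number of steps needed to come within total variation distance $1/2e$ of uniform from the worst start.

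The *Glauber dynamics* picks a random vertex and gives it a random color absent from its neighborhood. Other chains move whole *clusters*, which are the components of the subgraph induced by two colors. To *flip* a cluster is to exchange the two colors on it. Vigoda's *flip dynamics* [23] picks a random vertex $v$ and a random color $c$, and flips the cluster of $v$ formed by $c$ and the color of $v$, with a probability depending on its size. When that probability is always one, the chain is the *Wang-Swendsen-Kotecký (WSK) algorithm* [25]. On bipartite graphs the WSK algorithm is irreducible for every $k$ [9].

Jerrum [16] proved rapid mixing for $k>2\Delta$, and Vigoda [23] for $k>\frac{11}{6}\Delta$. After further improvements, including [5, 7], Mizgerd [19] proved that the Glauber dynamics mixes rapidly for all $k\ge\Delta+2$. With fewer colors, the WSK algorithm still mixes rapidly on chordal and outerplanar graphs [24].

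In the other direction, Łuczak and Vigoda [18] found bipartite graphs on which it is exponentially slow when $3\le k<\Delta/(20\log\Delta)$. Approximately counting the colorings of bipartite graphs was recently shown to be NP-hard for all $3\le k<\Delta$ [26].

The hard instances in these results are chosen after $k$ is known. We fix the graphs and vary $k$. Vigoda defined the critical value $k_c(\Delta)$ as the least number such that the WSK algorithm mixes rapidly on bipartite graphs for *every* larger $k$. For a given family of graphs, is that quantifier needed? If $k$ colors suffice for rapid mixing, do $k+1$ suffice? More generally, what can the set of slow values of $k$ be? Our main result is that below $\Delta$ it can be anything.

**Theorem 1** *Let $\Delta\ge4$ and $K\subseteq\{3,\dots,\Delta-1\}$. There is an infinite family of bipartite graphs of maximum degree at most $\Delta$ with the following properties.*

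- *For $k\in K$, the WSK algorithm has mixing time $e^{\Omega(n)}$. The same lower bound holds for the flip dynamics with any flip probabilities.*
- *For every fixed $k\ge3$ outside $K$, the WSK algorithm has mixing time $O(n^2\log n)$.*

For example, there are bipartite graphs of maximum degree at most $101$ on which the algorithm is exponentially slow with $100$ colors and fast with any other number. In particular $k_c(\Delta)\ge\Delta-1$. By [19] no $k\ge\Delta+2$ is ever slow, so the theorem realizes every possible slow set that avoids the two values $\Delta$ and $\Delta+1$.

A single-vertex move is a flip, so rapid mixing of the Glauber dynamics implies rapid mixing of the WSK algorithm. On a family of bounded degree, the slow sets of the two chains are therefore nested, and they are finite by [23]. For $k\ge4$ there is no other constraint.

**Theorem 2** *Let $K\subseteq K'$ be finite subsets of $\{4,5,\dots\}$. There is an infinite family of bipartite graphs of bounded degree such that, for every fixed $k\ge4$:*

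- *the Glauber dynamics is irreducible, with mixing time $e^{\Omega(n)}$ if $k\in K'$ and $O(n\log n)$ otherwise;*
- *the WSK algorithm has mixing time $e^{\Omega(n)}$ if $k\in K$ and $O(n^2\log n)$ otherwise.*

Phase transitions behave in the same way. A *decorated square lattice* is obtained by replacing every edge of $\mathbb Z^2$ with a copy of one finite graph. Take the part lying over $\{-L,\dots,L\}^2$, fix the colors of the lattice points on its boundary, and color the rest uniformly. As in [23], the model is *disordered* if the color of the origin becomes uniform as $L\to\infty$, whatever the boundary colors. Otherwise it is *ordered*.

**Theorem 3** *For every finite $K\subset\{3,4,\dots\}$ there is a planar bipartite decorated square lattice whose $k$-colorings, for $k\ge3$, are ordered exactly when $k\in K$.*

The graphs in Theorems 1 and 2 need not be connected. The degrees in Theorems 2 and 3 depend on the prescribed sets.

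The closest earlier result that we know is due to Cereceda, van den Heuvel and Johnson [6]. On $K_{m,m}$ minus a perfect matching, the Glauber dynamics with $k\ge3$ colors is reducible exactly when $k=m$. That effect comes from frozen colorings, whereas the WSK algorithm in Theorem 1 and both chains in Theorem 2 are irreducible. Non-monotonicity in the activity of the hard-core model was found in [3]. Planar lattices that are ordered for arbitrarily large $k$ were constructed in [15].

To prove Theorem 1 we build a graph that sits at a first-order phase transition when exactly $k$ colors are used. Such transitions are known to slow down cluster algorithms [2, 13]. With more colors, the parts of the graph are almost independent. With fewer colors, they are coupled so strongly that cluster flips align them quickly, as in the low temperature Swendsen-Wang dynamics [1].

## 2 Background

From now on $k$ is a value at which we want slow mixing, and $q\ge3$ is the number of colors actually used. Let $\mu$ be uniform on the $q$-colorings, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. Write $\sigma^S$ for the result of flipping the cluster $S$ in $\sigma$, and put
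$$\mathcal E(f)=\mathbb E_\mu\sum_S\big(f(\sigma)-f(\sigma^S)\big)^2 .$$
The sum is over all pairs of colors and all their clusters. Let $\mathcal E_1$ be the same sum over clusters of size one. We use three standard facts [8, 17], with $q$ fixed.

- If $\operatorname{Var}f\le A\,\mathcal E(f)$ for all $f$, the WSK algorithm mixes in $O(An^2)$ steps.
- If $\operatorname{Ent}f^2\le A\,\mathcal E_1(f)$ for all $f$, the Glauber dynamics mixes in $O(An\log n)$ steps.
- If a set and its complement both have measure at least $s$, and a stationary step leaves the set with probability at most $s'$, then the mixing time is $\Omega(s/s')$.

The first two inequalities pass from graphs to their disjoint union, with the largest of the constants.

A *two-color chain* is a Markov chain that preserves $\mu$ and in each step, for some pair of colors $a,b$, only changes vertices from $a$ to $b$ or from $b$ to $a$. All the chains above are of this kind.

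In the next lemma, a subscript lists the variables that are resampled while all others are held fixed.

**Lemma 4** *For every $d$ there is $\varepsilon_0(d)>0$ with the following property. Let $s=(s_i)$ have a finite product law, reweighted by factors with values in $[e^{-\varepsilon_0},e^{\varepsilon_0}]$. Suppose that each factor involves at most $d$ variables and each variable is in at most $d$ factors. Let $(z_j)$ be independent given $s$, the law of $z_j$ depending only on $(s_i)_{i\in I_j}$. Then, for every $f(s,z)$,*
$$\operatorname{Var}f\le\sum_j\mathbb E\operatorname{Var}_{z_j}f+2\sum_i\mathbb E\operatorname{Var}_{s_i,(z_j:\,i\in I_j)}f .$$
*If each factor involves two variables, the same holds for the entropy of nonnegative $f$.*

**Proof:** Let $\bar f=\mathbb E[f\mid s]$, so that $\operatorname{Var}f=\mathbb E\operatorname{Var}(f\mid s)+\operatorname{Var}\bar f$. By tensorization for product measures, the first term is at most the first sum.

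For small $\varepsilon_0$, the total influence of any $s_i$ on the others is at most $1/2$. Path coupling then gives $\operatorname{Var}\bar f\le2\sum_i\mathbb E\operatorname{Var}_{s_i}\bar f$. The same inequality for entropy, under sufficiently weak pair interactions, is proved in [4].

Given the other coordinates of $s$, the variables $s_i,(z_j:i\in I_j)$ are independent of the remaining $z_j$. Convexity of variance, or of entropy, now bounds each term by the corresponding term of the second sum. ∎

The next lemma lets us schedule updates as we please. Its telescoping step is familiar from proofs of the quantum union bound [12].

**Lemma 5** *Let $\Pi_1,\dots,\Pi_m$ be conditional expectations under $\mu$, viewed as Markov kernels. Suppose that runs of this sequence from any two colorings can be coupled to end in the same coloring with probability at least $\kappa$. Then $\operatorname{Var}f\le4\kappa^{-2}\sum_i\|f-\Pi_if\|^2$.*

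**Proof:** Let $M=\Pi_1\cdots\Pi_m$ and let $f$ have mean zero. The reversible kernel $MM^*$ has the same coupling property, so its second eigenvalue is at most $1-\kappa$. Hence $\|f-M^*f\|\ge\frac\kappa2\|f\|$.

Put $f_0=f$ and $f_i=\Pi_if_{i-1}$, so that $f_m=M^*f$. By orthogonality,
$$\|f-f_i\|^2=\|f-\Pi_if\|^2+\|\Pi_i(f-f_{i-1})\|^2\le\|f-\Pi_if\|^2+\|f-f_{i-1}\|^2 .$$
Summing over $i$ finishes the proof. ∎

## 3 Construction

Our graphs consist of blocks of constant size, joined by connectors along the edges of an expander.

**Connectors.** A *connector* is a bipartite graph with two *terminals* on the same side. Define $\gamma_q$ so that prescribing equal colors at the terminals leaves $1+\gamma_q$ times as many $q$-colorings as prescribing distinct colors.

Flipping the $ab$-cluster of the second terminal is a bijection from the colorings with terminals $(a,b)$ to those with terminals $(a,a)$ in different $ab$-clusters. Hence $\gamma_q\ge0$, and
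$$\Pr[\text{the terminals share an } ab\text{-cluster}\mid\text{both have color }a]=\frac{\gamma_q}{1+\gamma_q}.\tag{1}$$
A path of even length $\ell$ has
$$\gamma_q=\frac q{(q-1)^\ell-1}.\tag{2}$$

**Blocks.** A *block* is a bipartite graph with distinguished vertices, called *ports*, all on one side. As with Sly's gadgets [21], we want the ports to be nearly independent given a hidden phase. Suppose that the ports form three classes, and let $u=(1/q,\dots,1/q)$. We use two kinds of ideal law for their colors.

- A *pure law* is specified by the orbit $O$ of a probability vector under permutations of the colors. Choose $\beta\in O$ uniformly, and color all ports independently according to $\beta$.
- A *skewed law* is specified by a random triple $(\beta^1,\beta^2,\beta^3)$ of probability vectors. The triple has finite support, its law is invariant under permutations of the colors, and $Y=\frac13(\beta^1+\beta^2+\beta^3)-u$ satisfies $\mathbb E\sum_cY_c^3\ne0$. Given the triple, color the ports independently, using $\beta^i$ in class $i$.

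**Lemma 6** *Let $k\ge3$. There are a skewed law for $q=k$, and a pure law with strictly positive vectors for each $3\le q<k$, such that the following holds. For all $R$ and $\varepsilon>0$, some block of maximum degree at most $k+1$ has three classes of $R$ ports, each port of degree at most $k$, whose colors in a uniform $q$-coloring are within total variation distance $\varepsilon$ of the given law for every $3\le q\le k$.*

A single vertex, standing for all of its ports, will also serve as a block. For every $q$ it has exactly the pure law whose orbit consists of the unit vectors $e_c$. That law is also skewed, with $\beta^1=\beta^2=\beta^3$.

**Networks.** For every $\lambda>0$ there is $D$ such that, for all large $N$, some simple $D$-regular bipartite graph $\Gamma$, with sides $V_0,V_1$ of size $N$, has second singular value at most $\lambda D$. One may take the double cover of a random regular graph [10]. With bars denoting averages over a side,
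$$\Big|\frac1{DN}\sum_{xy\in E(\Gamma)}f(x)h(y)-\bar f\,\bar h\Big|\le\lambda\Big(\overline{f^2}\;\overline{h^2}\Big)^{1/2}.\tag{3}$$
In particular, for any labeling of the vertices of $\Gamma$,
$$\text{fraction of edges with equal labels}\ \le\ \lambda+\text{largest frequency of a label in }V_0.\tag{4}$$

A *network* has a copy of a block at each vertex of $\Gamma$, and a *bundle* of $r$ copies of a connector at each edge. The terminals are identified with distinct ports of the two blocks. We take $9\mid r$ and use $r/9$ connectors for each pair of classes.

The network is bipartite and has $\Theta(N)$ vertices. Each block has $rD$ *used* ports, and the rest are *spare*. The *profile* $\psi_x$ of block $x$ is the empirical distribution of the colors of its spare ports. Under $\mu$, the colorings of the blocks have the uniform product law reweighted by
$$W=(1+\gamma_q)^{\#\{\text{connectors with equally colored terminals}\}}.\tag{5}$$

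We consider two kinds of network.

- A *sparse network* uses a block from Lemma 6 and paths as connectors. Its maximum degree is at most $k+1$.
- A *plain network* uses the one-vertex block and a *2-degenerate* connector. This means that the nonterminal vertices can be deleted one at a time, each having at most two neighbors when deleted. For plain networks we always assume $q\ge4$.

**Lemma 7** *Let $U$ consist of some blocks and the interiors of all connectors attached to them. Any two colorings that agree outside $U$ are joined by flips of clusters inside $U$. In a plain network, flips of size one suffice.*

**Proof:** In a plain network, all vertices of $U$ can be deleted in an order in which each has at most two remaining neighbors. We use the standard induction [6]. A recoloring sequence extends to a vertex $v$ of degree at most two: whenever a neighbor is about to take the color of $v$, first move $v$ to a color different from its own and from those of its neighbors. At the end give $v$ its target color.

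In a sparse network, any two colorings of an isolated block are joined by flips, because the block is bipartite [9, Theorem B.1]. To perform such an $ab$-flip in the network, first give a third color to the middle vertex of each attached path that is colored only with $a$ and $b$. The cluster then extends only into the interiors of the attached paths. In this way we make the blocks agree.

It remains to join two colorings of a path with fixed ends. For $q\ge4$ use the induction above. For $q=3$, record the differences $\pm1$ modulo $3$ along the path. Flips of size one permute these signs, and a flip of size two exchanges $+++$ with $---$. This suffices, because the ends determine the number of plus signs modulo $3$. ∎

A connected state space of bounded size satisfies Poincaré and logarithmic Sobolev inequalities. Hence, for such $U$ of bounded size,
$$\mathbb E\operatorname{Var}_Uf\le O(1)\,\mathbb E\sum_{S\subseteq U}\big(f(\sigma)-f(\sigma^S)\big)^2.\tag{6}$$
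In a plain network the same bound holds for $\mathbb E\operatorname{Ent}_Uf^2$, using only clusters of size one.

The proof of Lemma 6 starts from graphs whose $k$-colorings have long-range order.

**Claim 8** *For each $k\ge3$ there are $c_0>0$ and bipartite graphs with left degrees at most $k+1$, right degrees at most $k$, and arbitrarily many right vertices, with the following property. In a uniform $k$-coloring, the fraction $\xi$ of right vertices with color $1$ satisfies $\mathbb E|\xi-1/k|\ge c_0$.*

**Proof of Lemma 6:** All blocks in this proof obey the stated degree bounds. Let $\nu=(\nu_q)_{3\le q\le k}$, where $\nu_q$ is a law on probability vectors with $q$ entries. Call $\nu$ *realizable* if, for all $R$ and $\varepsilon$, some block has $R$ ports whose colors are, for each $q$, within $\varepsilon$ of $R$ independent samples from a vector $\beta\sim\nu_q$. The realizable tuples form a compact set under weak convergence. Their members are invariant under permutations of the colors.

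*Step 1: some realizable tuple has $\nu_k$ not concentrated at $u$.* Take a graph from Claim 8, and let $s$ be the sign of $\xi-1/k$. At least a $c_0/2$ fraction of the right vertices $v$ satisfy
$$\mathbb E\big[s\,(1_{\sigma(v)=1}-1/k)\big]\ge c_0/2 .$$
On any set of these vertices, the frequency of color $1$ has expected distance at least $c_0/2$ from $1/k$.

Order these vertices. Classify their increasing $R$-tuples by the joint laws of their colors for all $3\le q\le k$, rounded to accuracy $1/R$. If the graph is large enough, Ramsey's theorem gives $2R$ vertices all of whose increasing $R$-tuples have the same class.

Let $R\to\infty$ along a subsequence on which all finite-dimensional laws converge. For each $q$ we obtain an infinite random sequence of colors whose subsequences all have the same law. By Ryll-Nardzewski's theorem [20], such a sequence is a mixture of i.i.d. sequences. The mixing laws form a realizable tuple with $\mathbb E_{\nu_k}|\beta_1-1/k|\ge c_0/2$.

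*Step 2: reduction to single orbits.* Join a new vertex to $d\le k$ ports, which then cease to be ports. Given $\beta$, the expected number of colors available to this vertex is
$$p_d(\beta)=\sum_c(1-\beta_c)^d>0 .$$
So reweighting every $\nu_q$ by $p_d$ preserves realizability. Repeating this and passing to a limit, we may assume that each $\nu_q$ is supported on the maximizers of $p_d$ in its former support.

Do this for $d=2,3,\dots,k$ in turn. The power sums determine $\beta$ up to permutation, so each $\nu_q$ becomes uniform on one orbit $O_q$. Since $p_2(\beta)=q-2+|\beta|^2$ was maximized first, $O_k\neq\{u\}$.

Now attach a pendant path of length two to each port, and make its far end the port. This replaces $\beta_c$ by $(q-2+\beta_c)/(q-1)^2$. All entries become positive, and $O_k$ remains nonuniform.

*Step 3: skewness.* For $\beta\in O_k$ put $y=\beta-u$. If $\sum_cy_c^3\ne0$, split the ports into three classes and take $\beta^1=\beta^2=\beta^3$.

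Otherwise take three copies of the block, one for each class, and join a new vertex $z$ to one port of each. Also join the first copy to each of the others by $r_0=\lfloor(k-\frac32)^{\ell_0}\rfloor$ paths of even length $\ell_0$. As the copies become accurate, the law of their three vectors tends to the law on $O_q^3$ proportional to
$$\Big(\sum_c\prod_{i=1}^3(1-\beta^i_c)\Big)\big(1+\gamma_q\langle\beta^1,\beta^2\rangle\big)^{r_0}\big(1+\gamma_q\langle\beta^1,\beta^3\rangle\big)^{r_0}.$$
Let $\ell_0\to\infty$. For $q<k$, (2) gives $r_0\gamma_q\to\infty$. The three vectors then coincide with probability tending to one, and we recover the pure law.

For $q=k$ we have $r_0\gamma_k\to0$, so only the first factor survives. Put $y^i=\beta^i-u$. Given $\sigma(z)=c$, the $y^i$ are independent with mean $-\alpha(e_c-u)$ for some $\alpha>0$. Also
$$\Pr[\sigma(z)=c\mid y^1]=\frac1k-\frac{y^1_c}{k-1}.$$
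It follows that
$$\mathbb E\sum_c(y^1_c)^2y^2_c=\frac{\alpha}{k-1}\,\mathbb E\sum_c(y^1_c)^3=0,\qquad \mathbb E\sum_cy^1_cy^2_cy^3_c=-\alpha^3\,\frac{(k-1)(k-2)}{k^2}.$$
Expanding the cube gives $\mathbb E\sum_cY_c^3\ne0$. ∎

**Proof of Claim 8:** We use the second moment method in the form found by Galanis, Štefankovič and Vigoda [11], with entropy in place of their matrix norms. Match at random the half-edges of $M/(k+1)$ left vertices of degree $k+1$ with those of $M/k$ right vertices of degree $k$. Merge parallel edges afterwards.

Let $(X,X')$ be a random pair of distinct colors whose law is a feasible empirical distribution on the $M$ edges. By Stirling's formula, the expected number of colorings with that distribution is $e^{M\Phi+o(M)}$, where
$$\Phi=H(X,X')-\frac k{k+1}H(X)-\frac{k-1}kH(X').$$
So the number $Z$ of colorings has $\mathbb EZ=e^{M\Phi^*+o(M)}$, where $\Phi^*=\max\Phi$.

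The same formula counts pairs of colorings, with $X=(X_1,X_2)$ and $X'=(X_1',X_2')$. We have $H(X)\ge H(X_1)+H(X_2\mid X_1,X_1')$, and likewise for $X'$. By the chain rule the exponent for pairs is at most $2\Phi^*$. The Paley-Zygmund inequality gives $Z\ge\frac12\mathbb EZ$ with probability $e^{-o(M)}$.

Let $\Phi_0$ be the value of $\Phi$ at the uniform pair. If $X'$ is uniform, then
$$\Phi=H(X'\mid X)+\tfrac1{k+1}H(X)-\tfrac{k-1}k\log k\le\Phi_0 .$$
On the other hand, give the pair $(a,b)$ probability proportional to $1+t(w_a-w_b)$, where $w$ has mean zero and mean square one. With $\theta=k/(k-1)$,
$$\Phi-\Phi_0=\frac{t^2}2\Big[\Big(\frac k{k+1}+\frac{k-1}k\Big)\theta^2-2\theta\Big]+O(t^3)=\frac{\theta\,t^2}{2(k^2-1)}+O(t^3).$$
Thus $\Phi^*>\Phi_0$. By compactness there is $c_1>0$ such that $\Phi\le\Phi^*-c_1$ whenever the law of $X'$ is within $c_1$ of uniform.

By Markov's inequality, except with probability $e^{-\Omega(M)}$, at most $e^{M\Phi^*-c_1M/2}$ colorings have right-hand color frequencies within $c_1$ of uniform. For some graph, therefore, these colorings are a vanishing fraction of all colorings. Symmetry between the colors gives the claim. ∎

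## 4 Analysis

The parameters of a network are chosen in this order:

1. $\lambda$, and with it $D$;
2. the connector and $r$;
3. for a sparse network, $R$ and $\varepsilon$.

Then $N\to\infty$. In the next lemma, "small" and "large" may depend on the ideal law and on the earlier choices. Implied constants may depend on everything except $N$.

**Lemma 9** *Consider the $q$-colorings of a sparse or plain network.*

*(a) If $r\gamma_q\le\varepsilon_0(D)$, then $\operatorname{Var}f\le O(1)\,\mathcal E(f)$. For a plain network, also $\operatorname{Ent}f^2\le O(1)\,\mathcal E_1(f)$.*

*(b) For each skewed ideal law there is $J>0$ with the following property. If $\lambda$ is small, $\gamma_q$ and $|rD\gamma_q-J|$ are small, and $1/R$ and $\varepsilon$ are small, then every two-color chain needs $e^{\Omega(N)}$ steps to mix. This remains true when other components are added to the graph.*

*(c) Suppose that the ideal law is pure. If $\lambda$ is small, $\gamma_q$ is small and $r\gamma_q$ is large, and $1/R$ and $\varepsilon$ are small, then $\operatorname{Var}f\le O(\log N)\,\mathcal E(f)$.*

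The main theorem follows by placing each $q$ in the appropriate case.

**Proof of Theorem 1:** Fix $k\in K$. Take the ideal laws of Lemma 6 and the number $J$ for the skewed law. Choose $\lambda$ small enough for (b) at $q=k$ and for (c) at every $3\le q<k$.

Use paths of even length $\ell$, and let $r=9\lfloor J/(9D\gamma_k)\rfloor$. By (2), as $\ell\to\infty$ every $\gamma_q$ tends to zero and
$$r\gamma_q\to\infty\ \ (q<k),\qquad rD\gamma_k\to J,\qquad \sup_{q>k}r\gamma_q\to0 .$$
Fix $\ell$ large, and then $R$ large and $\varepsilon$ small. The resulting sparse network $G_k$ has maximum degree at most $k+1\le\Delta$. It satisfies (b) for $q=k$, and (a) or (c) for every other $q\ge3$.

Let $G$ be the disjoint union of the $G_k$ for $k\in K$, with a common $N$. If $K$ is empty, use isolated vertices. For $q\in K$ the lower bound is (b). For $q\notin K$ we have $\operatorname{Var}f\le O(\log n)\,\mathcal E(f)$, so the mixing time is $O(n^2\log n)$. ∎

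**Proof of Lemma 9:** Write $\gamma=\gamma_q$. In this proof, $o(1)$ is a quantity that can be made arbitrarily small by choosing the parameters in the stated order. A small tolerance $\eta>0$ is chosen together with $\lambda$.

**(a)** Apply Lemma 4 with the colorings of the blocks as $s$ and the interiors of the connectors as $z$. By (5), each bundle contributes a pair factor in $[1,e^{r\gamma}]$. Bound each term by (6). Each cluster is counted a bounded number of times, so the result follows.

**(b)** We first locate a first-order transition. On the space of vectors with coordinate sum zero, let $\Lambda(h)=\log\mathbb Ee^{\langle h,Y\rangle}$, and let $I$ be its Legendre transform. By symmetry,
$$\Lambda(h)=\tfrac s2|h|^2+\tfrac16\mathbb E\langle h,Y\rangle^3+O(|h|^4)$$
for some $s>0$. The cubic term is not identically zero, because $\mathbb EY_1^3\ne0$. Hence $2\Lambda(h)/|h|^2$ exceeds $s$ somewhere. This ratio tends to $s$ at the origin and to $0$ at infinity, so it attains its maximum at some $h^*\ne0$. Define $1/J$ to be that maximum.

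Then $I(y)\ge J|y|^2/2$ for all $y$. Equality holds at $0$ and at $h^*/J=\nabla\Lambda(h^*)$. Since $J<1/s$, the inequality is strict for small $y\ne0$. So the set $\mathcal Z$ of points of equality is compact, and its nonzero points have norm at least some $\rho>0$. The function
$$I_2(y_0,y_1)=I(y_0)+I(y_1)-J\langle y_0,y_1\rangle\ \ge\ \tfrac J2|y_0-y_1|^2$$
vanishes exactly on $\mathcal Z_2=\{(y,y):y\in\mathcal Z\}$.

Next we show that $I_2$ governs the network. Let $Y_x$ be the point of the support of $Y$ nearest to $\psi_x-u$, and let $\bar Y_i$ be its average over $V_i$. Under the uniform product law $\mu_0$ on the blocks, the $Y_x$ are independent. Their point probabilities are within a factor $1+o(1)$ of those of $Y$.

Call an edge $xy$ of $\Gamma$ *regular* if, for every color $c$, the number of its connectors with both terminals colored $c$ is within $\eta r$ of $r(u+Y_x)_c(u+Y_y)_c$. Since $r\to\infty$ as $\gamma\to0$, an edge is irregular with $\mu_0$-probability as small as we wish.

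The graph $\Gamma$ is a union of $D$ perfect matchings, and the edges of one matching behave independently. So for any prescribed constant $C$, we can ensure that at most $\eta DN$ edges are irregular, except with $\mu_0$-probability $e^{-CN}$. Call such a coloring *regular*. Since $1\le W\le e^{2JN}$, irregular colorings have $\mu$-probability at most $e^{(2J-C)N}$.

Let $n_c$ count all connectors with both terminals colored $c$. For a regular coloring, (3) gives
$$\gamma n_c=JN\big[(u+\bar Y_0)_c(u+\bar Y_1)_c+o(1)\big],\tag{7}$$
and hence $\log W=JN[1/q+\langle\bar Y_0,\bar Y_1\rangle+o(1)]$.

Fix a small $\zeta>0$ depending only on the ideal law. Cramér's theorem under $\mu_0$, reweighted by $W$, has two consequences for $\mu$.

- The pair $(\bar Y_0,\bar Y_1)$ is at distance at least $\zeta$ from $\mathcal Z_2$ with probability at most $e^{-c_2N}$, where $c_2>0$ depends only on the ideal law.
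- It is within $\zeta$ of any prescribed point of $\mathcal Z_2$ with probability at least $e^{-o(1)N}$.

Finally we find a conserved quantity that separates the phases. Let $A_{ab}$ count the connectors whose terminals are joined, inside the connector, by a path colored with $a$ and $b$. By (1), given the blocks, $A_{ab}$ is binomial with parameters $n_a+n_b$ and $\gamma/(1+\gamma)$. Its mean is at most $2JN$.

Call a coloring *typical* if it is regular, $(\bar Y_0,\bar Y_1)$ is within $\zeta$ of $\mathcal Z_2$, and every $A_{ab}$ is within $\zeta N$ of its conditional mean. By Chernoff's bound and the estimates above, atypical colorings have measure at most $e^{-c_3N}$. Here $c_3>0$ depends only on the ideal law. Define
$$\Psi_{ab}=\frac1{JN}\Big(A_{ab}+\gamma\sum_{c\ne a,b}n_c\Big)-\frac1q .$$
A step involving only the colors $a,b$ leaves $\Psi_{ab}$ unchanged.

By (7), a typical coloring near $(y,y)\in\mathcal Z_2$ has $\Psi_{ab}=|y|^2+O(\zeta)+o(1)$ for every pair $a,b$, where the implied constant depends only on the ideal law. So a typical coloring is either *low*, with every $\Psi_{ab}<\rho^2/2$, or *high*, with every $\Psi_{ab}>\rho^2/2$.

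Both sets have measure at least $e^{-c_3N/2}$, and no step leads from one to the other. A stationary step that leaves the low set must therefore end at an atypical coloring, which has probability at most $e^{-c_3N}$. The mixing time is $\Omega(e^{c_3N/2})$. Other components of the graph do not affect this argument.

**(c)** Choose $g\in(0,1]$ such that distinct $\beta,\beta'\in O$ satisfy $\langle\beta,\beta'\rangle\le|\beta|^2-g$, and unequal entries of $\beta$ differ by at least $g$. Put
$$m=\binom q2,\qquad\delta=\min\Big(\frac g{16},\frac{5^{-m}}2\Big).$$
We require $\lambda\le\delta/4$ and $\eta<g/2$. Write $\mathrm{err}$ for a quantity that can be made arbitrarily small by the choice of $R$ and $\varepsilon$ alone. In a plain network it is zero.

The *phase* $\phi_x$ is the point of $O$ nearest to $\psi_x$, with ties broken by a fixed rule. Call an edge $xy$ *aligned* if $\phi_x=\phi_y$. In an isolated block, $|\psi_x-\phi_x|\le\eta$ except with probability $\mathrm{err}$. Moreover, the phase and the colors of the used ports have their ideal joint law up to a factor $1\pm\mathrm{err}$. For a sparse network, this uses the positivity in Lemma 6.

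Let $\omega_e$ be the coloring of the bundle $e$, including its terminals. Then
$$\mu(\phi,\omega)\ \propto\ \prod_xh_x\prod_{e=xy}w(\omega_e;\phi_x,\phi_y).\tag{8}$$
Here $h_x=1\pm\mathrm{err}$ depends only on $\phi_x$ and the bundles at $x$. The factor $w$ is the product, over the connectors of $e$, of the probabilities that $\phi_x$ and $\phi_y$ give to the two terminal colors. Thus
$$\sum_{\omega_e}w(\omega_e;\beta,\beta')\ \propto\ \big(1+\gamma\langle\beta,\beta'\rangle\big)^r.\tag{9}$$
For $\beta\ne\beta'$ this is at most $e^{-r\gamma g/2}$ times its value for $\beta=\beta'$. Given $(\phi,\omega)$, the blocks are independent.

We use three kinds of conditional expectation.

- $P_{ab}$ flips each $ab$-cluster independently with probability $1/2$.
- $Q$ resamples the whole coloring given all the phases.
- $Q_x$ resamples $\phi_x$ and the bundles at $x$ according to (8). It then resamples the blocks at $x$ and its neighbors given $(\phi,\omega)$.

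Each is controlled by flips:
$$\|f-P_{ab}f\|^2+\|f-Qf\|^2+\sum_x\|f-Q_xf\|^2\le O(1)\,\mathcal E(f).\tag{10}$$
For $P_{ab}$ this is tensorization of variance over the clusters. For $Q_x$ it follows from (6). For $Q$, fix $\phi$ and apply Lemma 4 with $s=\omega$, with the blocks as $z$, and with the factors $h_x$. Then use (6).

We will give a schedule of $O(1)$ updates of the first two kinds and $O(\log N)$ copies of each $Q_x$, under which any two colorings can be coupled with probability at least $\delta^2/2$. Lemma 5 and (10) then prove (c). The cluster moves enter through the following claim.

**Claim 10** *From any coloring, apply $Q$ and then $P_{ab}$. Let $xy$ be an edge of $\Gamma$.*

*(i) With probability at least $1/5$, both new phases are obtained from the old ones by sorting the entries $a,b$, with the larger in position $a$.*

*(ii) If $xy$ was aligned, it remains aligned with probability $1-o(1)$.*

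*Stage 1: cluster moves.* A *pass* applies $Q$ and then $P_{ab}$ for each of the $m$ pairs $a<b$, in lexicographic order. These comparisons sort any vector. Let $\beta^*$ be the nonincreasing element of $O$.

By the claim, a pass leaves both ends of a given edge in phase $\beta^*$ with probability at least $5^{-m}$. It also preserves alignment with probability $1-o(1)$. So after a constant number of passes, each edge is aligned with probability at least $1-\delta^2/8$.

By Markov's inequality and (4), with probability at least $1-\delta/2$ some phase then occupies at least a $1-\delta/2$ fraction of $V_0$. The expected fraction in phase $\beta^*$ is at least $5^{-m}\ge2\delta$. Hence $\beta^*$ itself occupies at least a $1-\delta/2$ fraction of $V_0$ with probability at least $\delta$.

Run the two copies independently during this stage. With probability at least $\delta^2$, this event holds for both. Assume from now on that it does.

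*Stage 2: local moves.* Let $T=\lceil4\log N\rceil$. In round $t=1,\dots,T+1$, apply $Q_x$ to the vertices $x\in V_{t\bmod2}$ in a fixed order. Call each such pair $(x,t)$ a *site*. Its *output* is the new value of $\phi_x$ and of the bundles at $x$.

The *ideal update* is obtained by deleting the factors $h$ from (8). It depends only on the neighboring phases. The true update is a mixture that uses the ideal update with a fixed probability $1-\mathrm{err}$. Suppose that at most $2\delta D$ neighbors are outside phase $\beta^*$. Then, by (9), the ideal update chooses $\beta^*$ except with probability at most
$$|O|\exp\big(-(1-2\delta)Dr\gamma g/2+2\delta Dr\gamma\big)\le|O|e^{-Dr\gamma g/4}.$$

We can therefore drive both copies by common random variables so that sites are *marked* independently with probability $o(1)$, and each unmarked site has two properties. Its output depends only on its own random variables and the neighboring phases. Its new phase is $\beta^*$ whenever at most $2\delta D$ neighbors have another phase.

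For $x\in V_0$, call $(x,0)$ *suspect* if $\phi_x\ne\beta^*$ in either copy. For $t\ge1$, call $(x,t)$ *suspect* if it is marked, or if more than $2\delta D$ neighbors of $x$ are suspect in round $t-1$. By induction, a site that is not suspect has phase $\beta^*$ in both copies.

By (3), for any set $S$ on one side of $\Gamma$ with $|S|\le\delta N$,
$$\#\{x:\ x\text{ has more than }2\delta D\text{ neighbors in }S\}\le(\lambda/\delta)^2|S|\le|S|/16.\tag{11}$$

Declare two sites adjacent if they are within distance $4$ in $\Gamma$ and within $2$ rounds. This graph has degree at most some $D'$ depending only on $D$. At most $(eD')^j$ connected sets of size $j$ contain a given site. If the marking probability is small enough, Chernoff's bound and a union bound show that the following hold with probability tending to one as $N\to\infty$.

- Each round has at most $\delta N/2$ marked sites.
- In every connected set of at least $\log N$ sites, at most half are marked.

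Assume both. By (11) and induction, each round has at most $\delta N$ suspect sites.

Suppose that the outputs of the two copies differ at a site in round $T$. Trace the difference backwards. At an unmarked site, it comes from a neighbor whose phases differed in the previous round, and that neighbor is suspect. At a marked site, it comes from an earlier site within distance $2$, in the same or the previous round. We obtain a chain of sites back to round $1$, in which at least one of any two consecutive sites is suspect.

Take the first suspect site on this chain. Let $S_t$ be its component among the suspect sites of rounds $t,\dots,T$. Then $|S_t|\ge(T-t-1)/2$.

Each unmarked site of $S_t$ has more than $2\delta D$ suspect neighbors in the preceding round, and they all lie in $S_{t-1}$. Apply (11) round by round. For $2\le t\le T-2\log N-1$ this gives
$$|S_t|/2\le|S_{t-1}|/16 .$$
Hence $|S_1|\ge8^{2\log N-3}>NT$, which is impossible.

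So all outputs agree in round $T$. Then all inputs agree in round $T+1$, and that round resamples every block identically in the two copies. The copies meet with probability at least $\delta^2/2$ for large $N$. ∎

**Proof of Claim 10:** Primes denote values after $P_{ab}$. After $Q$, the coloring of block $x$ has density at most $2|O|(1+\gamma)^{rD}$ with respect to the uniform law. The move $P_{ab}$ flips the block's own $ab$-clusters by fair coins. These are independent, except that some of the at most $rD$ clusters containing used ports share a coin. So the bound on the density grows by a factor of at most $2^{rD}$.

Consequently, except with probability $\mathrm{err}$, the profiles at $x$ and $y$ are within $\eta$ of the phases, both before and after the move. Only the entries $a,b$ of a profile change. On this event, therefore, each phase stays the same or has those two entries exchanged.

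Put $d_x=\psi_x(a)-\psi_x(b)$. For an $ab$-cluster $S$ of the network, let $p_S(x)$ be the fraction of the spare ports of $x$ that lie in $S$. All ports are on one side of the bipartition, so
$$d'_x=\sum_S\chi_S\,p_S(x),\qquad d'_y=\sum_S\chi_S\,p_S(y)$$
with independent uniform signs $\chi_S$. Both sums are symmetric and increasing in the signs. By Harris's inequality, both are nonnegative with probability at least $1/4$. This proves (i).

For (ii), let $\phi_x=\phi_y=\beta$ and $d=\beta_a-\beta_b$. If $d=0$ we are done, so assume $|d|\ge g$. Let $G_e$ consist of the two blocks and their bundle. Let $L$ be the sum $\sum_Sp_S(x)p_S(y)$ taken over the $ab$-clusters of $G_e$. Merging clusters can only increase such a sum. Hence, in the network,
$$\mathbb E[d'_xd'_y\mid\sigma]\ge L\ge0.\tag{12}$$
We show that the event $B=\{d_xd_y-L>20\eta\}$ is unlikely.

First work with the uniform law $\mu_e$ on colorings of $G_e$ alone. By (9), the overlap $X=\langle\psi_x,\psi_y\rangle$ is within $2\eta$ of $|\beta|^2$, except with probability at most
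$$p=|O|e^{-r\gamma g/2}+\mathrm{err}.$$
The move $P_{ab}$ on $G_e$ preserves $\mu_e$, and its conditional expected decrease of $X$ is $(d_xd_y-L)/2$. From a coloring in $B$, it therefore decreases $X$ by more than $4\eta$ with probability at least $6\eta$. By stationarity, such a decrease has probability at most $2p$. So $\mu_e(B)\le p/\eta$, and
$$\mu_e(B\mid\phi_x=\phi_y=\beta)\le2|O|\,p/\eta .$$

Now return to the network after $Q$, and condition on all the other blocks. The law on $G_e$ is $\mu_e(\,\cdot\mid\phi_x=\phi_y=\beta)$ reweighted by
$$W'=\prod_v\big(1+\gamma1_{\sigma(v)=c_v}\big).$$
The product runs over the fewer than $2rD$ other used ports of the two blocks, and the $c_v$ are fixed colors. Before reweighting, the colors of these ports have a product law up to a factor $1\pm\mathrm{err}$. Hence $\mathbb E[W'^2]\le2e^{2rD\gamma^2}(\mathbb EW')^2$. By the Cauchy-Schwarz inequality,
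$$\Pr[B]^2\le\frac{4|O|}{\eta}\,e^{2rD\gamma^2}\big(|O|e^{-r\gamma g/2}+\mathrm{err}\big).$$
This is $o(1)$ when $\gamma\le g/(8D)$ and $r\gamma$ is large, because $\mathrm{err}$ is chosen last.

Now (12) gives $\mathbb E[d'_xd'_y]\ge d^2-o(1)$. Except with probability $\mathrm{err}$, the product $d'_xd'_y$ is within $4\eta$ of $d^2$ if the edge remains aligned, and within $4\eta$ of $-d^2$ if it does not. Since $d^2\ge g^2$, part (ii) follows. ∎

**Remark.** The WSK algorithm is often run by applying $P_{ab}$ for a random pair of colors. Theorems 1 and 2 hold for that version too. It is a two-color chain, and $\mathcal E(f)\le4n\sum_{a<b}\|f-P_{ab}f\|^2$.

## 5 Connections to Phase Transitions

For Theorem 3 we need a connector that transmits correlation at one value of $q$ only. In a bipartite graph $\gamma_q\ge0$ always holds, so parallel connectors cannot cancel each other. Instead we use order in one place to destroy it in another. Two vertices with many common neighbors attract each other strongly, unless those neighbors are forced to share a color.

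**Lemma 11** *For every $k\ge3$ and $\varepsilon>0$ there is a 2-degenerate planar connector, with its terminals on the outer face, such that $0<\gamma_k\le\varepsilon$ and $\gamma_q\le\varepsilon\gamma_k$ for all $q\ge3$ other than $k$.*

**Proof of Theorem 3:** We may assume that $K$ is nonempty, since otherwise long even paths suffice as the decoration. Let $A$ be large and then $\varepsilon$ small. For each $k\in K$ take $\lceil A/\gamma_k\rceil$ copies of the connector of Lemma 11. Replace every edge of $\mathbb Z^2$ by all these copies in parallel. The result is planar and bipartite.

Summing over the interiors of the connectors leaves the ferromagnetic $q$-state Potts model on $\mathbb Z^2$. Let $w_q\ge1$ be its weight for a monochromatic edge.

For $q\in K$ we have $w_q\ge e^{A/2}$. When $A$ is large, the Peierls argument shows that a monochromatic boundary biases the origin uniformly in $L$ [14].

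For $q\notin K$ we have $w_q\le e^{\varepsilon(A+1)|K|}\le5/4$. Open each monochromatic edge independently with probability $1-1/w_q\le1/5$, as in the random-cluster representation [14]. For every boundary coloring, the open edges are dominated by subcritical percolation. Given that no open path joins the origin to the boundary, its color is uniform. So the model is disordered. ∎

**Proof of Lemma 11:** We use the series and parallel rules (see [22]). The quantity $1+\gamma_q$ is multiplicative under parallel composition. The quantity $t_q=\gamma_q/(q+\gamma_q)\in[0,1)$ is multiplicative under series composition. A path of even length $\ell$ has $t_q=(q-1)^{-\ell}$.

Let $\Theta$ consist of $\lfloor(k-\frac32)^{\ell_0}\rfloor$ parallel paths of even length $\ell_0$. As $\ell_0\to\infty$, (2) shows that $\gamma_q(\Theta)\to\infty$ for $q<k$, while $\gamma_k(\Theta)\to0$.

A *fan* has two terminals with common neighbors $x_1,\dots,x_j$, and a copy of $\Theta$ between $x_i$ and $x_{i+1}$ for each $i<j$. Draw each copy inside the corresponding face of $K_{2,j}$. The fan is planar, bipartite and 2-degenerate. Let $\ell_0\to\infty$.

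- For $q<k$, the $x_i$ are forced to agree and act as one vertex. So $t_q\to(q-1)^{-2}\le1/4$.
- For $q=k$, the copies of $\Theta$ have vanishing effect. So $1+\gamma_k\to\big(\frac{k-1}{k-2}\big)^j$.

Given $s$, we can therefore choose $j$ and then $\ell_0$ so that the fan has $t_k^s\ge1/2$, and $t_q\le1/3$ for all $q<k$.

Place $s$ such fans in series with a path of even length $\ell$. The resulting connector has $t_q\le1/4$, so $qt_q\le\gamma_q\le2qt_q$. Moreover,
$$\tfrac12(k-1)^{-\ell}\le t_k\le(k-1)^{-\ell},\qquad qt_q\le(k+1)k^{-\ell}\ \ (q>k),\qquad qt_q\le k3^{-s}\ \ (q<k).$$
Choose $\ell$ large and then $s$ large. ∎

## 6 Comparison with Glauber dynamics

The comparison argument of [23] simulates flips of bounded size by single-vertex moves. We now show that no such comparison holds in general for unbounded flips, even at bounded degree and with both chains irreducible. The values of $k\ge4$ at which it fails can be prescribed.

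**Proof of Theorem 2:** For each $k\in K'$ build a plain network $G_k$ with small $\lambda$ and the connector of Lemma 11.

- If $k\in K$, take $r=9\lfloor J/(9D\gamma_k)\rfloor$, with $J$ from Lemma 9(b).
- If $k\in K'\setminus K$, take $r=9\lceil A/\gamma_k\rceil$, with $A$ a large constant.

In both cases $r\gamma_k$ stays bounded as the parameter $\varepsilon$ of Lemma 11 tends to zero. So for small $\varepsilon$, Lemma 9(a) applies to $G_k$ for every $q\ge4$ other than $k$. At $q=k$, part (b) applies in the first case and part (c) in the second.

Let $G$ be the disjoint union of the $G_k$, or a set of isolated vertices if $K'$ is empty. Its Glauber dynamics is irreducible by Lemma 7. Lemma 9 gives every assertion of the theorem except the lower bound for the Glauber dynamics when $k\in K'\setminus K$.

For that bound, consider the event that more than half of the vertices of $V_0$ in $G_k$ have color $1$. By symmetry it has measure at most $1/k$. It contains a monochromatic assignment of $\Gamma$, whose weight in (5) is $w^{DN}$, where $w=(1+\gamma_k)^r$.

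A single-vertex move can leave this event only when exactly $\lfloor N/2\rfloor+1$ vertices of $V_0$ have color $1$. By (4), at most $3/4$ of the edges of $\Gamma$ are then monochromatic. Such assignments have total weight at most $k^{2N}w^{3DN/4}$. For large $A$ this is at most $e^{-N}w^{DN}$, so the mixing time is $e^{\Omega(N)}$. ∎

## 7 Conclusions

One form of monotonicity does hold. Fix a finite graph with an origin and a boundary. Let $b_k$ be the largest difference between the probabilities of two colors at the origin, over all induced subgraphs containing the origin and all feasible boundary $k$-colorings. Then $b_{k+1}\le b_k$ for $k\ge2$. Indeed, conditioning on the class of a third color, as in [24], leaves a uniform $k$-coloring of an induced subgraph.

Thus disorder that holds uniformly under vertex deletion also survives the addition of a color. The lattices of Theorem 3 escape this because deleting the copies of $\Theta$ restores the attraction across each fan. It would be interesting to know whether rapid mixing is monotone in $k$ on hereditary classes of bipartite graphs, or on vertex-transitive ones. We also do not know the smallest degree for which Theorem 2 holds.
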